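# An upper bound theorem for multiobjective linear fractional programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how complicated the efficient frontier of a multiobjective linear fractional problem can be. For $m\ge2$ ratios of affine functions with positive denominators on a polytope with $N\ge m$ vertices, the frontier has at most
$$\binom Nm-\binom{N-m-1}{m}$$
algebraic sheets of dimension $m-1$. For all such $m$ and $N$ we construct problems attaining this bound. Their dual solutions necessarily show at least as many different complementarity patterns. For fixed $m$ the bound has order $N^{m-1}$, whereas each linear intermediate problem obtained by Dinkelbach's parametrization has only $O(N^{\lfloor m/2\rfloor})$ sheets.

## 1 Introduction

Duality for fractional problems is usually obtained through a reduction to convex ones. For a single ratio the classical reductions are those of Charnes and Cooper ([4]) and Dinkelbach ([7]). Boţ, Chares and Wanka ([2]) treated $m$ ratios by means of intermediate convex problems $(P_\mu)$ and their conjugate duals. Their characterization of properly efficient solutions works point by point, since the parameter $\mu$ must equal the objective value under consideration.

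We ask how far this characterization can be condensed into a finite description of the whole frontier when the data are polyhedral. For linear objectives, one dual solution serves an entire efficient facet. On a polytope with $N$ vertices, McMullen's upper bound theorem ([11]) limits the number of these facets to $O(N^{\lfloor m/2\rfloor})$. Burton and Ozlen ([3]) used face counts of polytopes to analyse an algorithm for such problems.

For linear ratios, Kornbluth and Steuer ([10]) developed a simplex-type method, Choo and Atkins ([6]) studied the efficient set for two objectives, and Choo ([5]) proved that on a polytope every efficient solution is properly efficient in the sense of Geoffrion. Here the facets are replaced by curved sheets. We are not aware of an earlier sharp bound for their number.

Our main result is that the largest possible number of sheets, for $N\ge m\ge2$, is exactly
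$$U(N,m):=\binom Nm-\binom{N-m-1}{m},$$
where $\binom am=0$ for $a<m$. For two ratios and $N\ge3$ this is $3N-6$, against at most $N-1$ for linear objectives. For three ratios and $N\ge4$ it is $2N^2-12N+20$, against at most $2N-4$. We also find the exact cost of eliminating all primal and dual variables: some nonzero polynomial of degree at most $mU(N,m)$ vanishes on the frontier, and in general no smaller degree suffices.

The upper bound comes from McMullen's theorem in dimension $2m-1$. The main work is to attain it. A supporting functional certifies a point only if it satisfies one bilinear equation for each ratio, and these equations must be solvable on every $(m-1)$-dimensional face of a single neighborly polytope. We use a moment curve with rapidly increasing nodes, as in the study of tropical cyclic polytopes (see Allamigeon, Gaubert and Katz [1]), and split one vertex by a one-point suspension (see Joswig and Lutz [9]). Both devices are known. The new steps are the pairing of the coordinates into ratios and the solution of the bilinear equations.

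Section 2 introduces the problem and its dual certificates. Section 3 proves the upper bound, and Section 4 constructs the extremal problems. Section 5 shows by an example that the order $N^{m-1}$ already occurs with almost constant denominators.

## 2 The primal problem and its dual certificates

### 2.1 The primal problem

We write $y\leqq z$ if $z-y$ has nonnegative components. Let $N\ge m\ge2$ and consider
$$(P)\qquad \text{v-}\min_{x\in\mathcal A}\ \Phi(x),\qquad \Phi_i(x)=\frac{f_i(x)}{h_i(x)},\quad i=1,\dots,m,$$
where $\mathcal A$ is a polytope with $N$ vertices, $f_i$ and $h_i$ are affine, and $h_i>0$ on $\mathcal A$.

**Definition 2.1.** A point $x\in\mathcal A$ is *efficient* if $x'\in\mathcal A$ and $\Phi(x')\leqq\Phi(x)$ imply $\Phi(x')=\Phi(x)$. The set $E$ of the values of efficient points is the *frontier*. A *sheet* of $E$ is an irreducible component of dimension $m-1$ of the Zariski closure of $E$ in $\mathbb R^m$.

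For constant denominators the sheets are the hyperplanes spanned by the efficient $(m-1)$-dimensional faces of $\Phi(\mathcal A)$.

Writing points as convex combinations of vertices does not change the set of objective values. Until Section 5 we therefore take
$$\mathcal A=\Delta:=\Big\{x\in\mathbb R^N_+:\sum_jx_j=1\Big\},\qquad \Phi_i(x)=\frac{(Fx)_i}{(Hx)_i},$$
where $F,H\in\mathbb R^{m\times N}$ and $H$ has positive entries. For an index set $\sigma$, let $\Delta_\sigma$ consist of the points of $\Delta$ with support contained in $\sigma$. A subscript $\sigma$ on a matrix selects the corresponding columns.

Let $z^j\in\mathbb R^{2m}$ consist of the $j$-th columns of $F$ and $H$. For $N\ge2m$, the data are *in general position* if any $2m$ of these vectors are linearly independent.

### 2.2 Parametrization and duality

For $\mu\in\mathbb R^m$ put
$$M(\mu):=F-\operatorname{diag}(\mu)H.$$
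The intermediate problem $(P_\mu)$ of [2] is to minimize $M(\mu)x$ over $\Delta$. The conjugate of a linear function is finite at only one point, so the dual of its scalarization with weights $\lambda$ ([2, Section 3]) reduces to
$$(D_{\mu,\lambda})\qquad \max\{t:\ q=M(\mu)^T\lambda-t\mathbf 1\geqq0\}.$$
Here $q$ is the multiplier of the constraint $-x\leqq0$.

**Definition 2.2.** A *certificate* for $x\in\Delta$ is a pair $(\lambda,q)$ with
$$\lambda\in\operatorname{int}(\mathbb R^m_+),\qquad q=M(\Phi(x))^T\lambda\geqq0.$$
Since $M(\Phi(x))x=0$, the vector $q$ vanishes on the support of $x$. The certificate is *strict* if all other components of $q$ are positive.

The following well-known fact is the linear case of the dual characterization in [2].

**Lemma 2.1.** *A point $x\in\Delta$ is efficient if and only if it has a certificate.*

*Proof.* Put $\mu=\Phi(x)$. Since $(M(\mu)x')_i=(Hx')_i(\Phi_i(x')-\mu_i)$, the point $x$ is efficient for $(P)$ exactly when it is efficient for $(P_\mu)$. By Isermann's theorem ([8]), the efficient points of a linear vector problem are the minimizers of weighted sums with positive weights. As $M(\mu)x=0$, the point $x$ minimizes $\lambda^TM(\mu)x'$ over $\Delta$ exactly when $M(\mu)^T\lambda\geqq0$. □

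Adding multiples of the denominators to the corresponding numerators translates $E$ and preserves all certificates. Thus the condition $\mu\geqq0$ of [2] can always be arranged.

## 3 The upper bound

Put $d:=m-1$. For $N\ge2m$ let $C$ be the cyclic polytope with vertices $(j,j^2,\dots,j^{2m-1})$, $j=1,\dots,N$, and let $c_k$ be the number of its proper faces with $k$ vertices. We use two classical results.

- *McMullen's theorem* ([11]). A simplicial polytope of dimension $2m-1$ with at most $N$ vertices has at most $c_k$ proper faces with $k$ vertices.
- *Gale's evenness condition* ([12, Theorem 0.7]). The facets of $C$ are the disjoint unions of $\{1\}$ or $\{N\}$ with $d$ pairs of consecutive indices.

**Lemma 3.1.** *We have $c_k=\binom Nk$ for $1\le k<m$, and $c_m=U(N,m)$.*

*Proof.* A set $\sigma$ is a face if some polynomial of degree at most $2m-1$ vanishes on $\sigma$ and is positive at the other indices. For $|\sigma|<m$ take $\prod_{j\in\sigma}(t-j)^2$.

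For $|\sigma|=m$ the degree of this product can be lowered if $\sigma$ contains $1$, or $N$, or two indices $j,j+1$. One replaces the corresponding squares by $t-1$, $N-t$, or $(t-j)(t-j-1)$, respectively. By Gale's condition no other $m$-element set is a face. These other sets are the $m$-element subsets of $\{2,\dots,N-1\}$ without consecutive elements, and there are $\binom{N-m-1}{m}$ of them. □

**Theorem 3.1 (Upper bound).** *For every problem $(P)$ the following assertions hold.*

*(a) There is a family $\mathcal S$ of at most $U(N,m)$ index sets, each with $m$ elements, such that $E\subseteq\bigcup_{\sigma\in\mathcal S}\Phi(\Delta_\sigma)$.*

*(b) The frontier has at most $U(N,m)$ sheets, and some nonzero polynomial of degree at most $mU(N,m)$ vanishes on it.*

*(c) If $N\ge2m$ and the data are in general position, then supports of efficient points have at most $2m-1$ elements, and at most $c_k$ of these supports have $k$ elements.*

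*Proof.* Let $x$ be efficient with value $\mu$ and certificate $(\lambda,q)$, and put $T=\{j:q_j=0\}$. The columns of $M_T(\mu)$ lie in the $(m-1)$-dimensional space $\lambda^\perp$, and their convex hull contains $0$. By Carathéodory's theorem, $M(\mu)x'=0$ for some $x'\in\Delta_T$ with at most $m$ nonzero components. Then $\Phi(x')=\mu$. This proves (a) for $N<2m$, where $U(N,m)=\binom Nm$.

Suppose next that $N\ge2m$ and the data are in general position. Divide each $z^j$ by the sum of its denominator coordinates. The convex hull $Q$ of the resulting points is a simplicial polytope of dimension $2m-1$. The nonzero linear functional
$$(f,h)\mapsto\sum_i\lambda_i(f_i-\mu_ih_i)$$
takes the value $q_j$ at $z^j$. By general position, $T$ is therefore the vertex set of a proper face of $Q$, and so is each of its nonempty subsets. McMullen's theorem gives (c). By Lemma 3.1 it also gives (a), with $\mathcal S$ the family of faces of $Q$ having $m$ vertices.

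For arbitrary data with $N\ge2m$, choose $(F^\nu,H^\nu)\to(F,H)$ in general position, with objective maps $\Phi^\nu$. After passing to a subsequence, the family $\mathcal S$ is independent of $\nu$. Let $\mu=\Phi(x)\in E$. By compactness, the $\nu$-th problem has an efficient value $\mu^\nu\leqq\Phi^\nu(x)$. It is attained at some $x^\nu\in\bigcup_{\sigma\in\mathcal S}\Delta_\sigma$. A cluster point $x'$ of this sequence satisfies $\Phi(x')\leqq\mu$, hence $\Phi(x')=\mu$. This completes (a).

The Zariski closure $Z_\sigma$ of $\Phi(\Delta_\sigma)$ is irreducible and has dimension at most $m-1$, since it has a rational parametrization with $m-1$ parameters. By (a), every sheet equals some $Z_\sigma$ with $\sigma\in\mathcal S$.

Finally, the polynomial
$$p_\sigma(\mu):=\det M_\sigma(\mu)\tag{1}$$
vanishes on $\Phi(\Delta_\sigma)$ and has degree at most one in each variable. It is nonzero if $\det H_\sigma\ne0$. Otherwise, approximate $H_\sigma$ by invertible matrices and take a cluster point of the normalized polynomials (1). In either case a nonzero polynomial of degree at most $m$ vanishes on $\Phi(\Delta_\sigma)$. The product over $\mathcal S$ proves (b). □

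**Remark 3.1.** Assertion (b) extends to convex $f_i\ge0$ and concave $h_i>0$ that are affine on the cells of a subdivision of a polytope $\mathcal A$ into polytopes with $N$ vertices in total. Indeed, their values at these vertices define a linear fractional map $\tilde\Phi$ on $\Delta$. Affinity on the cells and Jensen's inequality give $\Phi(\mathcal A)\subseteq\tilde\Phi(\Delta)\subseteq\Phi(\mathcal A)+\mathbb R^m_+$, so the two frontiers coincide.

## 4 The extremal problems

Label the coordinates of $\mathbb R^{2m}$ as $z=(z_*;z_0,z_1,\dots,z_{2d})$ and define the ratios
$$\frac{z_0}{z_1},\quad\frac{z_2}{z_3},\quad\dots,\quad\frac{z_{2d-2}}{z_{2d-1}},\quad\frac{-z_*}{z_{2d}}.\tag{2}$$
The $i$-th ratio uses the block $I_i=\{2i-2,2i-1\}$ for $i\le d$, and the last one uses $I_m=\{*,2d\}$. Put
$$B_i(\xi,z):=\sum_{k\in I_i}\xi_kz_k,\qquad i=1,\dots,m.$$

Let $n=N-2$ and label the vertices of $\Delta$ by $+,1,\dots,n,-$. For $R>1$ set
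$$v_j=(1;1,R^j,R^{2j},\dots,R^{2dj}),\quad j=0,\dots,n,\qquad e=(2;1,0,\dots,0),\tag{3}$$
and
$$z^j=v_j,\quad j=1,\dots,n,\qquad z^\pm=v_0\pm Re.\tag{4}$$
The objectives are the ratios (2), evaluated at $z=\sum_jx_jz^j$. All denominators are positive on $\Delta$.

Suppose that $\xi\in\mathbb R^{2m}$ and this vector $z$ satisfy
$$\xi_0,\xi_2,\dots,\xi_{2d-2}>0,\qquad\xi_*<0,\qquad B_i(\xi,z)=0,\quad i=1,\dots,m.\tag{5}$$
Put $\lambda=(\xi_0,\xi_2,\dots,\xi_{2d-2},-\xi_*)^T$. The equation $B_i=0$ says that the coefficient of the $i$-th denominator in $\xi$ is $-\lambda_i\Phi_i(x)$. Consequently
$$\big(M(\Phi(x))^T\lambda\big)_j=\xi^Tz^j\quad\text{for all }j.\tag{6}$$

We first solve these equations for limiting data with entries $0$ and $1$. For $0\le\alpha\le\beta\le2d$, let $\chi[\alpha,\beta]\in\mathbb R^{2m}$ agree in the positions $0,\dots,2d$ with the indicator vector of $\{\alpha,\dots,\beta\}$. Its entry in position $*$ repeats the entry in position $0$.

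**Lemma 4.1.** *Let $0=k_0<k_1<\dots<k_s=2d$ be integers and $\bar a_t=\chi[k_{t-1},k_t]$. Define $\bar\xi_*=-1$ and, for $0\le k\le2d$,*
$$\bar\xi_k=\begin{cases}(-1)^k,&k\in\{k_1,\dots,k_s\},\\2(-1)^k,&\text{otherwise}.\end{cases}$$
*Then $\bar\xi^T\chi[k,k]\ge1$ for every even $k$. Moreover, for every $\delta>0$ and all $(a_1,\dots,a_s,e',y)$ sufficiently close to $(\bar a_1,\dots,\bar a_s,e,0)$, the system*
$$\begin{gathered}\xi^Ta_t=0,\quad t=1,\dots,s,\qquad\xi^Te'=0,\\ B_i\Big(\xi,\ y+\sum_{t=1}^su_ta_t\Big)=0,\quad i=1,\dots,d,\end{gathered}\tag{7}$$
*has a solution $(\xi,u)$ within distance $\delta$ of $(\bar\xi,\mathbf 1)$.*

*Proof.* The first assertion follows from the definition, using $\bar\xi_*+\bar\xi_0=1$ when $k=0$. We also have $\bar\xi^Te=0$ and
$$\bar\xi^T\bar a_t=\sum_{l=k_{t-1}+1}^{k_t}\big((-1)^{l-1}+(-1)^l\big)=0.$$
The vector $\bar z=\sum_t\bar a_t$ has entry $2$ in the positions $k_1,\dots,k_{s-1}$ and entry $1$ elsewhere. Hence
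$$\bar\xi_k\bar z_k=2(-1)^k,\qquad0\le k<2d,\tag{8}$$
and $B_i(\bar\xi,\bar z)=0$ for $i\le d$. Thus $(\bar\xi,\mathbf 1)$ solves the unperturbed system. By the implicit function theorem, it suffices to show that the gradients of its equations with respect to $(\xi,u)$ are linearly independent there.

Consider a vanishing linear combination with coefficients $\theta_1,\dots,\theta_s,\eta,\gamma_1,\dots,\gamma_d$, in the order of (7). Put $\gamma_m=0$ and $b_k=\gamma_i$ for $k\in I_i$. The derivatives with respect to $u$ and $\xi$ give
$$\sum_kb_k\bar\xi_k(\bar a_t)_k=0,\qquad t=1,\dots,s,\tag{9}$$
$$\sum_t\theta_t(\bar a_t)_k+\eta e_k+b_k\bar z_k=0,\qquad k=*,0,\dots,2d.\tag{10}$$
For $1\le t<s$, add the first $t$ equations (9). By (8) and $b_*=0$,
$$0=2\sum_{k=0}^{k_t-1}(-1)^kb_k+(-1)^{k_t}b_{k_t}=b_{k_t}.$$
The last equality holds for either parity of $k_t$, because $b_{2i-2}=b_{2i-1}$.

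Equation (10) now gives $\theta_t+\theta_{t+1}=0$ at $k=k_t$ for $1\le t<s$, and $\theta_s=0$ at $k=2d$. So all $\theta_t$ vanish. At $k=*$ it gives $\eta=0$. Since every entry of $\bar z$ is positive, all $b_k$ vanish as well. □

**Definition 4.1.** For $\sigma\subseteq\{+,1,\dots,n,-\}$, let $J(\sigma)$ consist of $\sigma\cap\{1,\dots,n\}$, together with $0$ if both $+$ and $-$ belong to $\sigma$. We call $\sigma$ *admissible* if $J(\sigma)$ is nonempty and can be covered by at most $d$ pairs of consecutive integers.

**Lemma 4.2.** *For all sufficiently large $R$, the data (4) have an open neighborhood $\mathcal O$ with the following property. For all data in $\mathcal O$, every admissible set is the support of a point with a strict certificate.*

*Proof.* There are finitely many admissible sets, so it suffices to treat one of them, say $\sigma$. Write $J=J(\sigma)=\{j_1<\dots<j_s\}$.

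Partition $J$, in increasing order, into at most $d$ singletons and pairs of consecutive integers. Write each singleton twice, and append copies of $j_s$ if necessary. This gives a sequence
$$r_1\le r_2\le\dots\le r_{2d},\qquad r_{2i}-r_{2i-1}\le1,$$
whose set of values is $J$. Let $D$ be the diagonal matrix with entries
$$D_*=D_0=1,\qquad D_k=R^{-(r_1+\dots+r_k)},\quad k=1,\dots,2d.$$

The $k$-th entry of $Dv_j$ is $R$ raised to the power $\sum_{l\le k}(j-r_l)$. This exponent is maximal exactly for $\alpha_j\le k\le\beta_j$, where
$$\alpha_j=\#\{l:r_l<j\},\qquad\beta_j=\#\{l:r_l\le j\}.$$
Let $w_j$ be $Dv_j$ divided by its largest entry. Then $w_0=Dv_0$, $De=e$, and
$$w_j\to\chi[\alpha_j,\beta_j]\qquad\text{as }R\to\infty.\tag{11}$$

With $k_0=0$ and $k_t=\beta_{j_t}$, the limit of $w_{j_t}$ is the vector $\bar a_t$ of Lemma 4.1. If $j\notin J$, then $\alpha_j=\beta_j$. This number is even, since otherwise $r_{2i-1}<j<r_{2i}$ for some $i$.

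Apply Lemma 4.1 with $a_t=w_{j_t}$ and the following choice of $e'$ and $y$.

- If $\sigma$ contains neither or both of the signs, take $e'=De$ and $y=0$.
- If $\sigma$ contains exactly one sign $\pm$, take $e'=De\pm w_0/R=\pm Dz^\pm/R$ and $y=Dz^\pm/R^2$.

In each case $e'\to e$ and $y\to0$. For large $R$ we obtain a solution of (7) so close to $(\bar\xi,\mathbf 1)$ that all $u_t$ are positive, $\xi$ has the signs required in (5), and, by (11),
$$\xi^Tw_j>0\qquad\text{for }j\in\{0,\dots,n\}\setminus J.\tag{12}$$

We claim that
$$\xi^TDz^j=0\ \text{ for }j\in\sigma,\qquad\xi^TDz^j>0\ \text{ for }j\notin\sigma.\tag{13}$$
For $j=1,\dots,n$ this follows from (7) and (12). If $\sigma$ contains neither or both signs, then $\xi^TDz^\pm=\xi^Tw_0$, which is positive in the first case and zero in the second. If $\sigma$ contains only the sign $\pm$, then $\xi^TDz^\pm=0$ by (7). Since $0\notin J$, it follows that $\xi^TDz^\mp=2\xi^Tw_0>0$. This proves (13).

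The vector $\hat z=y+\sum_tu_tw_{j_t}$ is a combination of the vectors $Dz^j$, $j\in\sigma$, with strictly positive coefficients. When $0\in J$, we use $w_0=(Dz^++Dz^-)/2$ here. By (13), $\xi^T\hat z=0$, so the $d$ block equations in (7) imply $B_m(\xi,\hat z)=0$.

Normalize the coefficients to obtain $x\in\Delta$ with support $\sigma$. Since $D$ is positive and diagonal, the vectors $D\xi$ and $\sum_jx_jz^j$ satisfy (5). By (6) and (13), they yield a strict certificate.

Finally, fix $R$, the matrix $D$ and the factors used to normalize the vectors $w_j$. The argument requires only (4) and the closeness of $w_j,e',y$ to their limits. It therefore remains valid under small perturbations of $v_0,\dots,v_n,e$. These vectors and the data $z^j$ determine each other by the invertible linear relations (4), which gives $\mathcal O$. □

A face containing efficient points need not contribute a sheet, as its image may have too small a dimension. A perturbation within $\mathcal O$ removes this difficulty.

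**Theorem 4.1 (Sharpness).** *For all $N\ge m\ge2$ there is a nonempty open set of data $(F,H)$ with positive entries for which the following assertions hold.*

*(a) There are $U(N,m)$ sets $\sigma$ with $m$ elements, each of which is the support of an efficient point $x^\sigma$ whose value is attained at no other point of $\Delta$. The certificate of $x^\sigma$ is unique up to a positive factor and satisfies $\{j:q_j=0\}=\sigma$.*

*(b) The frontier has exactly $U(N,m)$ sheets. Every nonzero polynomial vanishing on it has degree at least $mU(N,m)$.*

*(c) Every nonempty set with fewer than $m$ elements is the support of an efficient point. If $N\ge2m$, the data are in general position, and the number of $k$-element supports of efficient points equals $c_k$ for $k\le m$. It is at least $c_k-4^mN^{m-2}$ for $m<k\le2m-1$.*

*Proof.* An $m$-element set containing a sign is admissible, because $|J(\sigma)|=d$. An $m$-element subset of $\{1,\dots,n\}$ is admissible exactly when it contains two consecutive integers. Hence the family $\mathcal S$ of admissible $m$-element sets has $U(N,m)$ members.

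For $\sigma\in\mathcal S$, let $\mathcal O_\sigma$ consist of those data in $\mathcal O$ for which some $x$ with support $\sigma$ has a strict certificate and satisfies
$$\operatorname{rank}M_\sigma(\Phi(x))=m-1.\tag{14}$$

*The set $\mathcal O_\sigma$ is open.* Under small changes of the data and of $x\in\Delta_\sigma$, the matrix in (14) continues to annihilate $x_\sigma$, so its rank remains $m-1$. Its left kernel varies continuously. Thus the inequalities $\lambda_i>0$ and $q_j>0$, $j\notin\sigma$, persist. In particular, a relative neighborhood of $x$ in $\Delta_\sigma$ consists of efficient points.

*The set $\mathcal O_\sigma$ is dense in $\mathcal O$.* Take $x$ and $(\lambda,q)$ from Lemma 4.2, and put $\mu=\Phi(x)$. Choose an $m\times m$ matrix $W$ of rank $m-1$ with $Wx_\sigma=0$ and $\lambda^TW=0$. Replacing $F_\sigma$ by $F_\sigma+\varepsilon W$ changes neither $\mu$ nor $q$. The matrix $M_\sigma(\mu)+\varepsilon W$ induces a map from $\mathbb R^m/\mathbb Rx_\sigma$ to $\lambda^\perp$. In fixed bases, its determinant is a polynomial in $\varepsilon$ with nonzero leading coefficient. Hence (14) holds for all small $\varepsilon\ne0$.

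We may therefore choose a nonempty bounded open subset of $\bigcap_{\sigma\in\mathcal S}\mathcal O_\sigma$. Removing finitely many proper algebraic subsets, we may also assume that

- all $\det H_\sigma$, $\sigma\in\mathcal S$, are nonzero;
- the quotients $\det F_\sigma/\det H_\sigma$ are pairwise different;
- the data are in general position if $N\ge2m$.

We prove (a)–(c) for these data. Adding a large fixed multiple of $H$ to $F$ then makes all entries positive and preserves the assertions.

(a) Take $x^\sigma=x$ as in (14), with value $\mu$. The weight vector of any certificate lies in the one-dimensional left kernel of $M_\sigma(\mu)$. If $\Phi(x')=\mu$, then $q^Tx'=0$, so $x'\in\Delta_\sigma$. Now (14) gives $x'=x$.

(b) The derivative of $\Phi$ at $x$, in the variables indexed by $\sigma$, is $\operatorname{diag}(Hx)^{-1}M_\sigma(\mu)$. Its kernel $\mathbb Rx_\sigma$ is not tangent to $\Delta_\sigma$. Thus the Zariski closure $Z_\sigma$ of $\Phi(\Delta_\sigma)$ has dimension $m-1$. Since a relatively open part of $\Delta_\sigma$ is efficient, $Z_\sigma$ lies in the Zariski closure of $E$. The latter has dimension at most $m-1$ by Theorem 3.1, so $Z_\sigma$ is a sheet.

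The ideal of $Z_\sigma$ is generated by an irreducible polynomial $g$, which divides the polynomial $p_\sigma$ in (1). By (14), the adjugate of $M_\sigma(\mu)$ is $\kappa x_\sigma\lambda^T$ with $\kappa\ne0$. Therefore
$$\frac{\partial p_\sigma}{\partial\mu_i}(\mu)=-\kappa\lambda_i(Hx)_i\ne0,\qquad i=1,\dots,m.$$
Since $g(\mu)=0$, the product rule shows that $g$ involves every variable. As $p_\sigma$ has degree at most one in each variable, it is a constant multiple of $g$.

The constant term of $p_\sigma$ is $\det F_\sigma$, and the coefficient of $\mu_1\cdots\mu_m$ is $(-1)^m\det H_\sigma$. The polynomials $p_\sigma$, $\sigma\in\mathcal S$, are thus irreducible, of degree $m$, and pairwise nonproportional. The sheets $Z_\sigma$ are distinct, and by Theorem 3.1 there are no others. Every polynomial vanishing on $E$ is divisible by $\prod_{\sigma\in\mathcal S}p_\sigma$.

(c) All nonempty sets with fewer than $m$ elements are admissible, except $\{+\}$ and $\{-\}$. For the data (4), the last ratio has its strictly smallest vertex value $-1-2R$ at $+$, and the first ratio has its strictly smallest vertex value $1-R$ at $-$. These two vertices are therefore unique minimizers of an objective, and hence efficient. This persists if $\mathcal O$ is chosen small enough. Together with (a), Lemma 3.1 and Theorem 3.1(c), it proves the assertions for $k\le m$.

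For larger $k$, identify $+,1,\dots,n,-$, in this order, with the vertices of $C$. By Gale's condition, a facet containing only one sign consists of that sign and $d$ consecutive pairs in $\{1,\dots,n\}$. All its subsets with at least two elements are admissible. At most $2N^{d-1}$ facets contain both signs, and each has $2^{2m-1}$ subsets. This gives the stated estimate. □

**Remark 4.1.** By (a), no smaller family $\mathcal S$ is possible in Theorem 3.1(a). Moreover, any collection of dual solutions certifying the whole frontier must contain at least $U(N,m)$ different zero patterns of the multiplier $q$.

For fixed $m$ and $m<k\le2m-1$, the number $c_k$ has order $N^{m-1}$. Assertion (c) therefore shows that Theorem 3.1(c) is asymptotically sharp in this range. We do not determine the exact maximum for these $k$.

## 5 An example

The denominators in (3) vary over many orders of magnitude. The following problem shows that the growth rate $N^{m-1}$ does not depend on this, although it does not reach the exact bound.

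Let $0<\varepsilon\le1$ and $n\ge1$, and choose distinct numbers $\tau_1,\dots,\tau_n\in(0,\frac1{2m})$. The simplex
$$\mathcal A=\Big\{x\in\mathbb R_+^{d\times n}:\sum_{i,j}x_{ij}\le1\Big\}$$
has $N=dn+1$ vertices. Put
$$\Phi_i(x)=\frac{\sum_j(1+\varepsilon\tau_j^2)x_{ij}}{1+2\varepsilon\sum_j\tau_jx_{ij}},\quad i=1,\dots,d,\qquad\Phi_m(x)=1-\sum_{i,j}x_{ij}.$$
All denominators lie in $[1,1+\varepsilon]$.

For $\mu_i\in(0,\frac1{2m})$, the inequality $\Phi_i(x)\le\mu_i$ is equivalent to $\sum_j\ell_j(\mu_i)x_{ij}\le\mu_i$, where
$$\ell_j(\mu_i)=1+\varepsilon(\tau_j-\mu_i)^2-\varepsilon\mu_i^2\ge\tfrac12.$$
Let $\tau_{j_i}$ be a node nearest to $\mu_i$. Under this inequality the largest value of $\sum_jx_{ij}$ is $\mu_i/\ell_{j_i}(\mu_i)\le1/m$, and it is attained only when $\Phi_i(x)=\mu_i$. Since $d/m<1$, these maxima can be attained simultaneously in $\mathcal A$. Consequently
$$\Big(\mu_1,\dots,\mu_d,\ 1-\sum_{i=1}^d\frac{\mu_i}{1+\varepsilon\tau_{j_i}^2-2\varepsilon\tau_{j_i}\mu_i}\Big)^T\in E.$$

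Every tuple $(j_1,\dots,j_d)$ occurs on a nonempty open set of parameters. Different tuples give different rational functions, as their gradients at the origin show. The frontier therefore has at least
$$n^d=\Big(\frac{N-1}{m-1}\Big)^{m-1}$$
sheets for every $\varepsilon\in(0,1]$. For $\varepsilon=0$ it lies in a single hyperplane.
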